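# Evolutionary Information Diffusion beyond Weak Selection: Exact Stable States on Uncorrelated Scale-Free Networks with Exponent between 2 and 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social networks contain hubs, and in the evolutionary game model of information diffusion a hub accumulates payoff from all of its links. The known closed-form stable states assume weak selection, which fails at the hubs of a large network for every fixed selection intensity. In this paper, we analyze the model at any fixed intensity, with positive payoffs and the imitation or death-birth update rule. The networks are uncorrelated (Chung–Lu) scale-free networks with $N$ users, degree exponent between 2 and 3, and the structural degree cutoff. We prove that the pair frequencies around the hubs obey closed equations as $N\to\infty$. The outcome is governed by two explicit payoff differences, which do not involve the exponent, the mean degree or the selection intensity. If they have opposite signs, one strategy takes over the hubs from any positive share. It also takes over all users in time $O(\log N)$, provided the minimum expected degree is at least a suitable power of $\log N$. If both are positive and the payoffs are symmetric, the fraction of forwarders, weighted by squared degree, stays for a stretched-exponential time near the value that the formula of Jiang, Chen and Liu gives for degree **three**. In the donation game with positive payoffs, under the same degree condition, a positive share of cooperators takes over if $b/c>2$ and dies out if $b/c<2$.

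## I. Introduction

Whether a piece of information spreads depends on the decisions of the users who receive it. Jiang, Chen and Liu [1] modeled these decisions as a graphical evolutionary game between forwarding ($f$) and not forwarding ($n$), with symmetric payoffs $u_{ff},u_{fn},u_{nn}$. Their goal was to predict the final state. By pair approximation under weak selection, they obtained the interior state

$$
p^*(k)=\frac{(k-2)(u_{fn}-u_{nn})+(u_{ff}-u_{nn})}{(k-2)(2u_{fn}-u_{ff}-u_{nn})}. \tag{1}
$$

Here $k$ is the degree for the imitation (IM) rule on regular networks, and $k=\overline{k^2}/\overline k$ for the birth-death (BD) rule on non-uniform networks. Their sequel [2] finds the BD, IM and death-birth (DB) rules equivalent at large degree. Since $\overline{k^2}/\overline k$ diverges on a scale-free network, this suggests that such a network behaves like a well-mixed population. However, the fitness of a hub grows with its degree, so no fixed selection intensity is weak for it. What is the stable state when the intensity is fixed and the network is large?

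Earlier work on this question falls into two categories. The first treats selection as a small perturbation. Pair approximation gives the benefit-to-cost rule $b/c>k$ [3] and the replicator equation on graphs [4]. For heterogeneous networks, Konno [5] obtained $b/c>\overline{k^2}/\overline k$ and concluded that scale-free networks do not favor cooperation. Anti-coordination games on such networks were studied by diffusion approximation in [6]. Rigorous results are available for small intensity on lattices [7], for vanishing intensity on large graphs [8], and to first order in the intensity on any fixed graph [9].

The second category treats finite selection, mostly by simulation. Santos and Pacheco [10], using a different update rule, found that scale-free networks strongly promote cooperation. The usual explanation is that a hub's neighbors copy it, so that the hub bears the consequences of its own strategy [10]–[12]. The network thereby changes the effective game [13], in a way that is sensitive to shifts of the payoffs [14]. We know of no exact stable state or threshold for scale-free networks in this regime. For general population structures, prediction is computationally hard [15].

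In this paper, we make the hub-and-follower explanation exact for the IM and DB rules. When the degree exponent is between 2 and 3, almost all neighbors of a hub are small users who copy that hub. Almost all the *fitness* in its neighborhood, on the other hand, belongs to other hubs. A follower therefore holds a copy of its hub's current strategy if it has updated more recently than the hub, which has probability $1/2$. This number replaces the correlation $1/(k-1)$ that underlies (1).

Our contributions are the following.

1. We give a deterministic condition on a network under which the pair frequencies follow closed equations, with an explicit error bound, at any fixed selection intensity (Theorem 1).
2. We prove global convergence of these equations when exactly one strategy can invade. For symmetric payoffs, we also prove it when both can (Theorem 2).
3. We transfer these results to the stochastic process on uncorrelated scale-free networks with exponent in $(2,3)$ and the structural cutoff (Theorem 3). The interior state, weighted by squared degree, is $p^*(3)$. Takeover extends from the hubs to every user if the minimum expected degree is at least a suitable power of $\log N$.

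Section II defines the game. Section III derives and analyzes the closed equations. Section IV treats scale-free networks, and Section V concludes.

## II. Graphical Evolutionary Game Formulation

### A. Fitness and Update Rules

The network is a simple undirected graph on $N$ users, with adjacency matrix $A$ and degrees $k_i$. User $i$ has strategy $\sigma_i\in\{f,n\}$, and $z_{is}$ is the fraction of its neighbors with strategy $s$. Strategy $s$ earns $u_{ss'}\in(0,1)$ against $s'$. The payoffs are *symmetric*, as in [1], if $u_{fn}=u_{nf}$. We assume this only where stated. For a selection intensity $\alpha\in(0,1]$, the fitness is that of [1]:

$$
\pi_i=1-\alpha+\alpha k_i\left(u_{\sigma_i f}z_{if}+u_{\sigma_i n}z_{in}\right).
$$

Each user updates at rate one. Under the DB rule, it copies a neighbor chosen with probability proportional to fitness. Under the IM rule, the user itself is also a candidate. Isolated users never change, and we set $z_{is}=0$ for them. All results hold for both rules. We write $\mathcal L$ for the generator and $q_{is}$ for the probability that an update of $i$ results in $s$.

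For a non-isolated user $i$, let

$$
S_i=\sum_{j\sim i}k_j,\qquad Q_{ij}=\frac{A_{ij}k_j}{S_i}.
$$

Let $u_{\min}$ be the smallest payoff and $R=(1+1/\alpha)/u_{\min}$. Then $u_{\min}\le \pi_j/(\alpha k_j)\le Ru_{\min}$ whenever $k_j\ge1$. Hence, for $j\sim i$ or $j=i$,

$$
\operatorname{Prob}(\text{an update of } i\text{ copies }j)\le Rk_j/S_i. \tag{2}
$$

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on $N$.

### B. Network States and Invasion Indices

We use the plain and the weighted fractions of forwarders,

$$
p_f=\frac1N\sum_i\mathbf 1\{\sigma_i=f\},\qquad \hat p_f=\frac{\sum_ik_i^2\,\mathbf 1\{\sigma_i=f\}}{\sum_ik_i^2}.
$$

The weight $k_i^2$ measures influence, since user $i$ is seen by $k_i$ users and has fitness of order $k_i$. Similar weights arise for neutral voter models [16]. The outcome will be decided by the *invasion indices*

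$$
I_f=\frac{u_{ff}+u_{fn}}2-u_{nn},\qquad I_n=\frac{u_{nn}+u_{nf}}2-u_{ff}.
$$

Each compares a rare hub, half of whose neighbors have copied it, with a resident hub.

## III. Information Diffusion over Hub-Dominated Networks

We call a network *$\varepsilon$-hub-dominated* with respect to a probability vector $\mu$ if the following two conditions hold. The users in the support of $\mu$ are the *hubs*.

**(H1)** For every $g\in[-1,1]^N$, we have $\sum_i\mu_i\,|(Qg)_i-\mu(g)|\le\varepsilon$, where $\mu(g)=\sum_j\mu_jg_j$.

**(H2)** For every hub $j$, each of the numbers $\mu_j$, $1/k_j$, $k_j/S_j$ and

$$
\ell_j=\frac1{k_j}\sum_{i\sim j}\min\Big\{1,\frac{k_i+S_i-k_j}{k_j}\Big\}
$$

is at most $\varepsilon$.

Condition (H1) says that most hubs sample the hubs fairly. A small $\ell_j$ says that most neighbors of $j$ see nobody else of comparable fitness.

### A. Evolution Dynamics of Network State

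Define the pair frequencies around the hubs by

$$
P_{ss'}=\sum_j\mu_j\mathbf 1\{\sigma_j=s\}\,z_{js'}.
$$

They form a point $P$ of the three-dimensional simplex. We will show that they follow the equations

$$
\dot P_{ss'}=q_s\,(P_{fs'}+P_{ns'})+\mathbf 1\{s=s'\}(P_{sf}+P_{sn})-2P_{ss'}, \tag{3}
$$

where $q_s=(u_{sf}P_{sf}+u_{sn}P_{sn})/W$ and $W=\sum_{s,s'}u_{ss'}P_{ss'}$. The vector field is smooth and preserves the simplex. Let $\Phi_t$ denote its flow.

***Theorem 1:*** *For each $T$ there is a constant $C_T$, depending only on $T$, $\alpha$ and the payoffs, such that on every $\varepsilon$-hub-dominated network with $\varepsilon\le1/4$, and from every initial configuration,*

$$
\operatorname{Prob}\Big(\sup_{t\le T}|P(t)-\Phi_t(P(0))|>C_T\,\varepsilon^{1/4}\Big)\le8\exp(4T-\varepsilon^{-1/4}).
$$

*Proof:* Separating the updates of a hub from those of its neighbors gives

$$
\mathcal LP_{ss'}=\sum_j\mu_jq_{js}z_{js'}+\sum_j\mu_j\mathbf 1\{\sigma_j=s\}\frac1{k_j}\sum_{i\sim j}q_{is'}-2P_{ss'}. \tag{4}
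$$

For non-isolated $l$, put $g^s_l=\mathbf 1\{\sigma_l=s\}\pi_l/(\alpha k_l)\le R$. Under DB, $q_{js}=(Qg^s)_j/(Qg^f+Qg^n)_j$, and the denominator is at least $u_{\min}$. Under IM, this changes by at most $Rk_j/S_j\le R\varepsilon$. Since $1/k_j\le\varepsilon$ at hubs, $\mu(g^s)=u_{sf}P_{sf}+u_{sn}P_{sn}+O(\varepsilon)$. Thus (H1) gives $\sum_j\mu_j|q_{js}-q_s|\le C\varepsilon$.

By (2), a neighbor $i$ of $j$ copies someone other than $j$ with probability at most $R\min\{1,(k_i+S_i-k_j)/k_j\}$. Hence

$$
\Big|\frac1{k_j}\sum_{i\sim j}q_{is'}-\mathbf 1\{\sigma_j=s'\}\Big|\le R\ell_j. \tag{5}
$$

So in *every* configuration, (4) differs from the right side of (3) by $O(\varepsilon)$.

The rest is the standard fluid-limit argument [17]. An update of $i$ changes $P_{ss'}$ by at most $J_i=\mu_i+\sum_{j\sim i}\mu_j/k_j$. We have $J_i\le2\varepsilon$ and $\sum_iJ_i=2$, so $\sum_iJ_i^2\le4\varepsilon$. Let $X_t$ be the martingale part of $P_{ss'}(t)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes $\exp(\pm\varepsilon^{-1/2}X_t-4t)$ are supermartingales. Therefore

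$$
\operatorname{Prob}\Big(\sup_{t\le T}|X_t|>\varepsilon^{1/4}\Big)\le2\exp(4T-\varepsilon^{-1/4}).
$$

Sum over the four coordinates and apply Gronwall's inequality. ∎

### B. Evolutionary Stable States of Information Diffusion

Let $p=P_{ff}+P_{fn}$. For $0<p<1$, define

$$
x=\frac{P_{fn}}p,\qquad y=\frac{P_{nf}}{1-p},\qquad r=1-x-y.
$$

In the notation of [1], $r=p_{f|f}-p_{f|n}$. Put $a_f=u_{fn}-u_{ff}$ and $a_n=u_{nf}-u_{nn}$. The mean payoffs per link of the two strategies are

$$
U_f=u_{ff}+a_fx,\qquad U_n=u_{nn}+a_ny.
$$

We have $W=pU_f+(1-p)U_n$. With $\Delta=U_f-U_n$, equation (3) becomes

$$
\dot p=\frac{p(1-p)\Delta}W,\qquad \dot x=-x+\frac{(1-p)\,rU_f}W,\qquad \dot y=-y+\frac{p\,rU_n}W. \tag{6}
$$

In particular, $p$ stays in $(0,1)$ at finite times, and

$$
\dot r=1-r\,(U_f+U_n)/W. \tag{7}
$$

At an interior rest point $\Delta=0$, so $r=1/2$, $x=(1-p)/2$ and $y=p/2$. Regarding $\Delta$ as an affine function of $(x,y)$, we define

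$$
\varphi(p)=\Delta\Big(\frac{1-p}2,\frac p2\Big)=(1-p)I_f-pI_n.
$$

This is the payoff difference in Grafen's game between relatives [18], with relatedness $1/2$. Interior rest points correspond to zeros of $\varphi$. Their stability does not follow from $\varphi$ alone, because $x$ and $y$ move on the same time scale as $p$.

***Theorem 2:*** *Equation (3) has the following properties, and likewise with $f$ and $n$ exchanged.*

1. *If $I_n<0$, the state $P_{ff}=1$ is exponentially stable, and its basin contains $\{p\ge1-2\eta_0\}$ for some $\eta_0>0$.*
2. *If $I_f>0>I_n$, its basin contains $\{p>0\}$.*
3. *If $I_f,I_n>0$ and the payoffs are symmetric, the rest point with $p=p^*:=I_f/(I_f+I_n)$ is asymptotically stable, and its basin is $\{0<p<1\}$.*

*Proof:* 1) The linearization at $P_{ff}=1$ is

$$
\dot P_{nf}=\frac{u_{nf}P_{nf}+u_{nn}P_{nn}}{u_{ff}}-2P_{nf},\qquad \dot P_{nn}=P_{nf}-P_{nn},\qquad \dot P_{fn}=P_{nn}-P_{fn}.
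$$

The first two equations have determinant $-2I_n/u_{ff}>0$ and trace $u_{nf}/u_{ff}-3<0$. The third eigenvalue is $-1$. On the invariant compact set $\{p=1\}$ we have $\dot P_{fn}=-P_{fn}$. This set therefore lies in the basin, which is open.

2) Let $0<p(0)<1$. We have $r\ge-1$, and $\dot r\ge1$ whenever $r\le0$. So $r>0$ for $t>1$. Suppose $\Delta=0$ at such a time. Then $(\dot x,\dot y)=r(1-p,p)-(x,y)$. Since $\Delta$ is affine and vanishes at $(x,y)$,

$$
\dot\Delta=\Delta\big(r(1-p),rp\big)=2\Delta\Big(\frac{x+r(1-p)}2,\frac{y+rp}2\Big)=2\varphi(y+rp).
$$

This is positive, because $y+rp\in[0,1]$ and $\varphi>0$ on $[0,1]$. Hence either $\Delta>0$ eventually, or $\Delta<0$ for all $t>1$. In both cases $p$ has a limit $p_\infty$.

Suppose $0<p_\infty<1$. Since $\dot p$ is uniformly continuous, $\Delta\to0$. Then (6) and (7) give $r\to1/2$ and $(x,y)\to(1-p_\infty,p_\infty)/2$. So $\varphi(p_\infty)=0$, which is false.

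Suppose $p_\infty=0$. Then $\Delta<0$ for $t>1$, $y\to0$, and $U_n,W\to u_{nn}$. By (7), $\dot r\ge1-(2+o(1))r$, so $\liminf r\ge1/2$. Also $\dot r=G(r)+o(1)$, where

$$
G(r)=1-r\,\big(u_{ff}+a_f(1-r)+u_{nn}\big)/u_{nn}.
$$

This polynomial has degree at most two, with $G(0)=1$, $G(1/2)=-I_f/(2u_{nn})<0$ and $G(1)<0$. It is therefore negative on $[1/2,1]$. So eventually $\dot r\le-c$, which is impossible.

Thus $p\to1$, and (6) gives $x\to0$.

3) We may assume $\delta:=u_{ff}-u_{nn}\ge0$. Symmetry gives $a_n-a_f=\delta$, and $I_n>0$ gives $a_n>2\delta$. So $a_f,a_n>0$. Put

$$
M=1+\frac{u_{ff}}{a_f}+\frac{u_{nn}}{a_n},\qquad B=2(Ma_n-\delta)>0,\qquad v=r-\frac12,\qquad \rho=\log\frac{U_f}{U_n}.
$$

Since $U_f/a_f+U_n/a_n=M-r>0$, we have

$$
\psi(\rho):=\frac{e^\rho-1}{e^\rho/a_f+1/a_n}=\frac{\Delta}{M-r}.
$$

Let a prime denote $W\,d/dt$. Put $h=pa_n-(1-p)a_f$, so that $\varphi(p)=\delta-h/2$. Put also $\Gamma=(1-p)u_{ff}/U_f+pu_{nn}/U_n$. From (6) and (7),

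$$
\begin{aligned}
p'&=p(1-p)\Delta,\\
v'&=(p-\tfrac12)\Delta-(U_f+U_n)v,\\
\rho'&=W\Big(\frac{u_{ff}}{U_f}-\frac{u_{nn}}{U_n}\Big)-rh=\varphi(p)-vh-\Gamma\Delta.
\end{aligned}
$$

Consider the function

$$
V=-\int_{p^*}^p\frac{\varphi(z)}{z(1-z)}\,dz+\Big(M-\frac12\Big)\int_0^\rho\psi(z)\,dz+B\int_0^v\frac{z\,dz}{M-\frac12-z}.
$$

Each term is nonnegative, $V$ vanishes only at the rest point, and $V\to\infty$ as $p\to0$ or $1$. Differentiation gives

$$
(M-r)V'=\big[\delta-Mh+B(p-\tfrac12)\big]v\Delta-(M-\tfrac12)\Gamma\Delta^2-B(U_f+U_n)v^2.
$$

The bracket is affine in $p$. It vanishes at $p=1$ by the choice of $B$, and it equals $(2-M)\delta$ at $p=0$ by symmetry. So it is $(2-M)\delta(1-p)$.

Now $\Gamma(U_f+U_n)>(1-p)u_{ff}\ge(1-p)\delta$ and $B\ge2(2M-1)\delta$. Using $M>1$, we obtain

$$
4(M-\tfrac12)\,\Gamma B\,(U_f+U_n)>4(2M-1)^2\delta^2(1-p)\ge\big[(2-M)\delta(1-p)\big]^2.
$$

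Hence $V'<0$ unless $\Delta=v=0$. On an orbit contained in $\{\Delta=v=0\}$ we have $0=\rho'=\varphi(p)$, so $p=p^*$. LaSalle's invariance principle completes the proof. ∎

Because Theorem 1 holds from every configuration, it can be iterated.

***Corollary 1:*** *Let $P^*$ be asymptotically stable for (3), let $\mathcal K$ be a compact subset of its basin, and let $\eta>0$. There is $T$ such that the following holds on every $\varepsilon$-hub-dominated network with $\varepsilon$ small. If $P(0)\in\mathcal K$, then with probability at least $1-\exp(-\varepsilon^{-1/5})$,*

$$
|P(t)-P^*|\le\eta\qquad\text{for all }t\in[T,\exp(\varepsilon^{-1/5})].
$$

*If $P^*$ is exponentially stable, the bound improves to $C(e^{-ct}+\varepsilon^{1/4})$.*

*Proof:* Shrink $\eta$ so that the closed $\eta$-ball $\mathcal B$ about $P^*$ lies in the basin. Attraction is uniform on compact sets. So for some $T\ge1$, the set $\Phi_t(\mathcal K\cup\mathcal B)$ is within $\eta/2$ of $P^*$ for all $t\ge T$. Apply Theorem 1 on each interval $[jT,(j+2)T]$ with $j\le\exp(\varepsilon^{-1/5})$, take a union bound, and use induction on $j$.

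In the exponentially stable case, choose $T$ so that also $|\Phi_t(P)-P^*|\le|P-P^*|/2$ for $P\in\mathcal B$ and $t\ge T$. Each step then halves the distance, up to an error $C\varepsilon^{1/4}$. ∎

## IV. Information Diffusion over Scale-Free Networks

### A. Network Model and Structure

As in [1], we consider networks without degree correlations. We use the Chung–Lu model [19]. User $i$ has a weight $w_i\in[m,\kappa]$, which is its expected degree up to an error of at most one. With $Z=\sum_iw_i$, the edges $\{i,j\}$ are present independently with probabilities $w_iw_j/Z$. Let $\nu_i=w_i/Z$. Fix the degree exponent $\xi\in(2,3)$ and put $\theta=\xi-2$. We assume:

**(S1)** $1\le m=N^{o(1)}$, $\kappa=N^{1/2+o(1)}$ and $\kappa^2\le Z$.

**(S2)** For a fixed $C_0$ and all $x\in[m,\kappa/2]$, we have $C_0^{-1}(m/x)^\theta\le\sum_{w_i\ge x}\nu_i\le C_0(m/x)^\theta$.

Condition (S2) is the power law $k^{-\xi}$, seen from the end of a random edge. The cutoff $\kappa$ is the structural cutoff of uncorrelated networks [20]. An example is $w_i=\min\{\sqrt N,\ m(N/i)^{1/(\xi-1)}\}$.

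Since $N/Z=\sum_i\nu_i/w_i$, condition (S2) gives $Z\asymp Nm$. Integrating (S2) gives, for all $x>0$,

$$
\sum_j\nu_j\min\{1,w_j/x\}\le C(m/x)^\theta,\qquad K:=\sum_j\nu_jw_j\asymp m^\theta\kappa^{1-\theta}. \tag{8}
$$

Here $K$ plays the role of $\overline{k^2}/\overline k$. Let $\lambda_i=w_i^2/(ZK)$, which is a probability vector.

We write "w.h.p." for "with probability tending to one as $N\to\infty$". For a sum $X$ of independent variables in $[0,b]$, and for $s>0$ and $0<\eta\le1$, we use the Chernoff bounds

$$
\operatorname{Prob}(X>2\mathbb EX+Cbs)\le e^{-s},\qquad \operatorname{Prob}(|X-\mathbb EX|>\eta\,\mathbb EX)\le2e^{-\eta^2\mathbb EX/(3b)}. \tag{9}
$$

For $0<\beta\le(1-\theta)/4$, put $w_H=\kappa^{1-\beta}$ and $H=\{i:w_i\ge w_H\}$. Let $\mu$ be $\lambda$ conditioned on $H$.

***Lemma 1:*** *There is $c=c(\theta,\beta)>0$ such that w.h.p. the following hold.*

1. *The network is $N^{-c}$-hub-dominated with respect to $\mu$.*
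2. *The vectors $\mu$ and $(k_i^2/\sum_jk_j^2)_i$ are within $N^{-c}$ of $\lambda$ in $\ell^1$.*
3. *Every $i\in H$ satisfies $\sum_{j\notin H}Q_{ij}\le N^{-c}$, and $Q_{ij}\le N^{2\beta}\lambda_j$ for all $j\in H$.*

*Proof:* By (9), w.h.p. $k_i\le Cw_i\log N$ for all $i$, and $k_i=(1+O(w_H^{-1/3}))w_i$ for all $i\in H$. By (8), $\lambda(H^c)\le C\kappa^{-\beta(1-\theta)}$. This proves part 2. Also $\lambda_i\le1/K$.

For $i\in H$, define

$$
Y_i(g)=\frac1{w_iK}\sum_{j\in H}A_{ij}w_jg_j.
$$

For $|g|\le1$, its mean is $\sum_{j\in H\setminus\{i\}}\lambda_jg_j=\mu(g)+O(N^{-c})$. Its summands have size at most $\kappa^\beta/K\le N^{-c}$. By (8) and (9), w.h.p. every $i\in H$ satisfies

$$
\tfrac12\le Y_i(1)\le2,\qquad \sum_{j\notin H}A_{ij}w_j\le Cw_iK\kappa^{-\beta(1-\theta)}.
$$

Together with the degree bounds, this gives, uniformly in $|g|\le1$,

$$
S_i\ge\frac{w_iK}3,\qquad (Qg)_i=\frac{Y_i(g)+O(N^{-c})}{Y_i(1)+O(N^{-c})}. \tag{10}
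$$

It also gives $\sum_{j\notin H}Q_{ij}\le N^{-c}$ and $k_i/S_i\le6/K$. For $j\in H$,

$$
Q_{ij}\le\frac{6w_j}{w_iK}\le\frac{6Z}{w_H^2}\lambda_j\le N^{2\beta}\lambda_j.
$$

It remains to prove (H1) and to bound $\ell_j$.

*Condition (H1).* The supremum of $\sum_{i\in H}\lambda_i|Y_i(g)-\mathbb EY_i(g)|$ over $|g|\le1$ is the maximum, over $g,g'\in\{\pm1\}^H$, of

$$
\frac1{ZK^2}\sum_{i,j\in H}g'_ig_j\,w_iw_j\,(A_{ij}-\mathbb EA_{ij}).
$$

The squared ranges of the independent terms sum to at most $2/K^2$. By Hoeffding's inequality, the sum exceeds $K^{-1/5}$ with probability at most $\exp(-K^{8/5})$. Moreover,

$$
|H|\le CZm^\theta w_H^{-1-\theta}=\kappa^{1-\theta+\beta(1+\theta)+o(1)}\le K^{3/2+o(1)}.
$$

A union bound over the $4^{|H|}$ sign choices, followed by (10), gives (H1).

*The bound on $\ell_j$.* Let $T_i=\min\{1,(w_i+\sum_lA_{il}w_l)/w_H\}$. Let $T_i^j\le T_i$ be the same quantity with the term $l=j$ omitted. The degree bounds give

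$$
\ell_j\le\frac{C\log N}{w_j}\sum_iA_{ij}T_i^j.
$$

By (8), $\mathbb ET_i\le\min\{1,Cw_i(m/w_H)^\theta\}$. Applying (8) again gives $\sum_i\nu_i\mathbb ET_i\le w_H^{-\theta^2}N^{o(1)}$. So w.h.p. $\sum_i\nu_iT_i\le w_H^{-\theta^2/2}$.

The variables $T_i^j$ with $i\ne j$ do not depend on the edges at $j$. Conditioning on them and using (9), w.h.p. every $j\in H$ satisfies

$$
\sum_iA_{ij}T_i^j\le2w_j\sum_i\nu_iT_i+C\log N.
$$

Hence $\ell_j\le N^{-c}$. ∎

To pass from the hubs to ordinary users, we use paths of rapidly increasing degree, which are familiar from the study of distances in these graphs [19], [21]. Put $a=\beta(1-\theta)/4$. A neighbor $j$ of $i$ is *superior* if $w_j\ge w_i^{1+a}$. A user $i\notin H$ is *good* if $k_i\ge1$ and

$$
k_i+\sum_{j\sim i,\ j\text{ not superior}}k_j\le w_i^{-a}S_i. \tag{11}
$$

It is *sound* if every non-hub reachable from it by steps to superior neighbors, including itself, is good.

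***Lemma 2:*** *There is a constant $w_0$ such that every $i\notin H$ with $w_i\ge w_0$ fails to be good with probability at most $e^{-cw_i^a}$, and fails to be sound with probability at most $C/w_i$.*

*Proof:* We prove the first bound conditionally on the presence of any fixed path. This conditioning forces at most two edges at each user. Write $w=w_i$, $x=w^{1+a}$ and $x'=w^{1+\beta}/2$. For large $w$, we have $m\le w<x'\le\kappa/2$. By (8), (9) and (S2), each of the following fails with probability at most $e^{-cw^a}$.

- We have $k_i\le Cw$. Every neighbor $j$ has $k_j\le Cw^aw_j$, and also $k_j\ge w_j/3$ if $w_j\ge x'$. To see this, condition on $A_{ij}=1$, apply (9), and sum over $j$ with weights $\operatorname{Prob}(A_{ij}=1)$, whose total is at most $w+2$.
- We have $\sum_{w_j<x}A_{ij}w_j\le Cwm^\theta x^{1-\theta}+Cxw^a\le Cm^\theta w^{2-\theta+a}$.
- At least $cw(m/x')^\theta$ neighbors have weight at least $x'$. Here we use $w(m/x')^\theta\ge w^{1-\theta(1+\beta)}\ge w^a$.

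On these events, the left side of (11) is at most $Cm^\theta w^{2-\theta+2a}$, while

$$
S_i\ge cwm^\theta(x')^{1-\theta}\ge cm^\theta w^{2-\theta+4a}.
$$

So (11) holds for large $w$.

Now consider a path $i=i_0,\dots,i_l$ with $w_{i_{s+1}}\ge w_{i_s}^{1+a}$ and $i_l\notin H$. It is present with probability

$$
\prod_{s<l}w_{i_s}\nu_{i_{s+1}}\le w_{i_l}^{1/a}\prod_{s<l}\nu_{i_{s+1}}.
$$

Since $w^{1/a}e^{-cw^a}\le C/w$ and $\nu$ is a probability vector, summing over paths gives

$$
\operatorname{Prob}(i\text{ is not sound})\le C\sum_{l\ge0}w_i^{-(1+a)^l}\le C/w_i.\qquad∎
$$

### B. General Case

Probabilities below refer to both the network and the dynamics. The initial configuration may depend on the network.

***Theorem 3:*** *Fix $\xi\in(2,3)$, $\alpha\in(0,1]$, payoffs in $(0,1)$ and $\eta>0$. Consider the IM or DB rule on a Chung–Lu network satisfying (S1) and (S2). There are $c,\gamma,\zeta>0$ depending only on $\xi$, and a constant $C$ independent of $N$ and $m$, such that the following hold.*

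*1) (Takeover.) Let $I_n<0$. Assume either that $I_f>0$ and $\hat p_f(0)\ge\eta$, or that $\hat p_f(0)\ge1-\eta_0$, with $\eta_0$ from Theorem 2. Then:*

- *(a) w.h.p., $\hat p_f(t)\ge1-N^{-c}$ for all $t\in[C\log N,\exp(N^c)]$;*
- *(b) uniformly over the same interval, $\mathbb E\,p_f(t)\ge1-Cm^{-\gamma}-o(1)$;*
- *(c) if $m\ge(\log N)^\zeta$, then w.h.p. all users forward from time $C\log N$ on.*

*The same holds with $f$ and $n$ exchanged.*

*2) (Coexistence.) Let the payoffs be symmetric with $I_f,I_n>0$, and let $\eta\le\hat p_f(0)\le1-\eta$. Then w.h.p., for all $t\in[C,\exp(N^c)]$,*

$$
\left|\hat p_f(t)-\frac{u_{ff}+u_{fn}-2u_{nn}}{2u_{fn}-u_{ff}-u_{nn}}\right|\le\eta. \tag{12}
$$

*Proof:* **Step 1: the weighted state.** Apply Lemma 1 with $\beta=(1-\theta)/4$, and let $c_0$ be its exponent. Then $|p-\hat p_f|\le2N^{-c_0}$ in every configuration. Part 2 follows from Theorem 2 and Corollary 1.

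For part 1, put $\chi_j=1-\mathbf 1\{\sigma_j=f\}z_{jf}$, so that $\mu(\chi)=1-P_{ff}$ and $\mathbf 1\{\sigma_j=n\}\le\chi_j$. Let $c_1=c_0/5$, let $t_1=C\log N$ with $C$ large, and define

$$
\tau=\inf\{t\ge t_1:\ \lambda(\chi)>N^{-c_1}\}.
$$

By Theorem 2 and Corollary 1, w.h.p. $\tau\ge\exp(N^{c_1})$. This proves (a), with $c=c_1/2$.

**Step 2: inequalities for individual users.** From now on, take $\beta=\min\{c_1,1-\theta\}/4$, and let $H$, $w_H$ and $a$ refer to this value. Fix a network satisfying Lemma 1 for both values of $\beta$. By that lemma, there is $c_2=c_2(\theta)>0$ such that, with $\varepsilon=N^{-c_2}$, every hub $j$ satisfies (H2), $\sum_{l\notin H}Q_{jl}\le\varepsilon$, and

$$
(Q\chi)_j\le\varepsilon\qquad\text{during }[t_1,\tau). \tag{13}
$$

In particular, $q_{jn}\le2R\varepsilon$ during this period, by (2).

For $t\ge t_1$, let $e_i(t)=\operatorname{Prob}(\sigma_i(t)=n,\ \tau>t)$ on the fixed network, and let $e_{\max}=\max_ie_i$. Killing the chain at $\tau$ only removes mass. So every function $F\ge0$ of the configuration satisfies

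$$
\frac d{dt}\mathbb E[F;\tau>t]\le\mathbb E[\mathcal LF;\tau>t].
$$

With (2) and (11), this gives

$$
\dot e_j\le-e_j+2R\varepsilon\qquad(j\in H), \tag{14}
$$

$$
\dot e_i\le-e_i+Rw_i^{-a}e_{\max}+R\max_{j\text{ superior to }i}e_j\qquad(i\text{ good}). \tag{15}
$$

We use the comparison principle for systems whose right sides are Lipschitz and nondecreasing in the other coordinates. Put $\gamma=\min\{c_2,a/2\}$. Enlarge $w_0$ so that $Rw^{\gamma-a}\le1/4$ and $Rw^{-\gamma a}\le1/4$ for all $w\ge w_0$.

**Step 3: proof of (b).** Consider the hubs together with the sound users of weight at least $w_0$. Every superior neighbor of such a sound user belongs to this set. Bound $e_{\max}$ by 1 in (15), and put

$$
E_i(t)=w_i^{-\gamma}\big(1+\kappa^\gamma e^{-(t-t_1)/2}\big).
$$

Then $E_i(t_1)\ge1$ and $\dot E_i\ge-E_i/2$. Evaluated at $E$, the right sides of (14) and (15) are at most $-E_i/2$. For (14) this uses $\varepsilon=o(\kappa^{-\gamma})$, and for (15) it uses the choice of $w_0$. Hence $e_i\le E_i\le2w_i^{-\gamma}$ for $t\ge t_1+\log N$.

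Now average over the network and apply Lemma 2. Uniformly over the stated times and over all users,

$$
\operatorname{Prob}(\sigma_i(t)=n)\le Cw_i^{-\gamma}+o(1),
$$

where users with $w_i<w_0$ are covered by enlarging $C$. Since $w_i\ge m$, this proves (b).

**Step 4: proof of (c).** Take $\zeta=2/a$. By Lemma 2, w.h.p. every non-hub is good. We need a sharper form of (14), with no constant term. For a hub $j$, put

$$
d_j^s=\mathbb E\big[\mathbf 1\{\sigma_j=n\}z_{js};\ \tau>t\big],
$$

so that $e_j=d_j^f+d_j^n$.

Since $\pi_l\ge\alpha k_lu_{ff}(1-\chi_l)$, (13) shows that the neighbors of $j$ have total fitness at least $\alpha S_ju_{ff}(1-\varepsilon)$. A hub $l$ with strategy $n$ has fitness $\alpha k_l(u_{nf}z_{lf}+u_{nn}z_{ln}+O(\varepsilon))$. The non-hub neighbors and $j$ itself have total degree at most $2\varepsilon S_j$. Therefore

$$
\mathbb E[q_{jn};\tau>t]\le\sum_{l\in H}Q_{jl}\frac{u_{nf}d_l^f+u_{nn}d_l^n}{u_{ff}}+C\varepsilon e_{\max}.
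$$

Also $\mathbb E[q_{jn}z_{jn};\tau>t]\le2R\varepsilon e_{\max}$. Apply the computation (4) to the single hub $j$, and use (5). We obtain

$$
\begin{aligned}
\dot d_j^f&\le-2d_j^f+\sum_{l\in H}Q_{jl}\frac{u_{nf}d_l^f+u_{nn}d_l^n}{u_{ff}}+C\varepsilon e_{\max},\\
\dot d_j^n&\le d_j^f-d_j^n+C\varepsilon e_{\max}.
\end{aligned} \tag{16}
$$

Because $I_n<0$, we can choose $\omega\in(0,1/4)$ with

$$
\frac{u_{nf}+(1+2\omega)u_{nn}}{u_{ff}}<2-\omega.
$$

Put $\Lambda=e^{-\omega(t-t_1)}$. We claim that a supersolution of (15) and (16) is

$$
d_j^f=\Lambda,\qquad d_j^n=(1+2\omega)\Lambda\quad(j\in H),\qquad e_i=12R\,(w_H/w_i)^\gamma\Lambda\quad(i\notin H).
$$

All these values are at least 1 at time $t_1$. They satisfy $e_{\max}\le12Rw_H^\gamma\Lambda$, so $\varepsilon e_{\max}=o(\Lambda)$.

The first right side in (16) is below $-\omega\Lambda$ for large $N$, by the choice of $\omega$. The second is $(-2\omega+o(1))\Lambda$, which is below $-\omega(1+2\omega)\Lambda$. In (15), the second term is at most $Rw_i^{\gamma-a}e_i\le e_i/4$. The third is at most $\max\{3R\Lambda,\ Rw_i^{-\gamma a}e_i\}\le e_i/4$. This proves the claim.

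It follows that the true probabilities satisfy

$$
\sum_ie_i(t)\le12RNw_H^\gamma\,e^{-\omega(t-t_1)},
$$

which tends to zero at $t=C\log N$ for large $C$. W.h.p. $\tau$ exceeds this time, so w.h.p. no user then has strategy $n$. That state is absorbing. ∎

An error term in (b) is unavoidable, since for bounded $m$ a positive fraction of the users is isolated.

### C. Special Cases

Suppose that the users initially forward independently with a fixed probability in $(0,1)$. By Lemma 1, $\hat p_f(0)$ converges to that value in probability, so Theorem 3 applies. For symmetric payoffs with $u_{ff}>u_{fn}>u_{nn}$, we have $I_f>0>I_n$, and forwarding takes over, as predicted in [1]. In the following cases the outcome differs from the weak-selection picture.

- *Case 1: symmetric payoffs with $u_{fn}>u_{ff}\ge u_{nn}$.*

At large $k$, formula (1) always predicts coexistence here. By Theorem 3, coexistence holds if $u_{fn}-u_{ff}>u_{ff}-u_{nn}$, while forwarding takes over under the opposite strict inequality. The value in (12) is exactly $p^*(3)$, and

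$$
p^*(3)-\tfrac12=3\big(p^*(\infty)-\tfrac12\big).
$$

So the hubs are three times as far from an even split as a well-mixed population. For $(u_{ff},u_{fn},u_{nn})=(0.55,0.8,0.45)$, the state is $3/4$ in place of $7/12$. For $(0.7,0.8,0.4)$, it is $1$ in place of $4/5$.

- *Case 2: symmetric payoffs with $u_{ff}\ge u_{nn}>u_{fn}$.*

If $u_{ff}-u_{nn}>u_{nn}-u_{fn}$, forwarding takes over from any positive share, although not forwarding is a strict Nash equilibrium. Under the opposite strict inequality, both pure states are stable, and the outcome depends on the initial state.

- *Case 3: the donation game.*

In this case only, $b$ and $c$ denote a benefit and a cost. Every link yields a baseline payoff $u_0$, and on each link a forwarder pays $c$ to give $b$ to its neighbor:

$$
u_{ff}=u_0+b-c,\qquad u_{fn}=u_0-c,\qquad u_{nf}=u_0+b,\qquad u_{nn}=u_0.
$$

We require all four payoffs to lie in $(0,1)$. Then $I_f=-I_n=b/2-c$, and Theorem 3 gives the following.

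***Corollary 2:*** *Assume (S1), (S2) and $m\ge(\log N)^\zeta$, and start this game from independent strategies as above. For every fixed $\alpha\in(0,1]$, under the IM or DB rule, the fixation probability of cooperation tends to 1 if $b/c>2$, and to 0 if $b/c<2$.*

On these networks both $\overline k$ and $\overline{k^2}/\overline k$ diverge, and so do the weak-selection thresholds of [3] and [5], which concern a single initial cooperator. At fixed intensity and from a positive share, the threshold is 2. This is an exact form, for the IM and DB rules, of the effect observed in [10].

## V. Conclusion

We analyzed the information diffusion game at fixed selection intensity, under the IM and DB rules, on uncorrelated scale-free networks with exponent between 2 and 3 and the structural cutoff. Hubs copy hubs and followers copy their own hub, which closes the pair equations in the large-network limit. The stable states of these equations depend only on the payoffs, and the effective degree in the formula of [1] is three.

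Our results do not cover the BD rule, the Barabási–Albert exponent $\xi=3$, diffusion from a single user, or the boundary between the basins when both pure states are stable. In the coexistence phase we assumed symmetric payoffs and determined the weighted fraction $\hat p_f$. The plain fraction $p_f$ in that phase remains open.
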